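# Hölder exponents and minimax density estimation for multivariate elliptic semimartingales

Claude

*Autonomous unpublished manuscript*

Running head: Hölder exponents and density estimation

**Abstract:** In continuous time, the rate of density estimation is expected to be governed by the local Hölder exponents $\gamma_1,\dots,\gamma_d$ of the components of the process. The usual proofs need bounds on joint or transition densities, which the exponents do not provide. We remove this requirement for the integrated squared error. Our processes are strongly mixing semimartingales with bounded drift and uniformly elliptic Brownian or symmetric stable-like components, so that $1/2\le\gamma_i<1$. Their coefficients may depend on the whole past and need no regularity. We find the minimax rate over anisotropic Sobolev classes of smoothness greater than one, and attain it by plugging estimated exponents into a kernel estimator. The rate depends on the individual exponents and not only on their sum. The main tool is a sharp bound on the near self-intersections of the path, which also gives the Hausdorff dimension of its range.

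MSC 2020: 62G07, 62M09, 60G17, 60G48

Keywords: Hölder exponent, density estimation, continuous time, stochastic volatility, minimax rate.

## 1 Introduction

A marginal density can be estimated unusually fast from a continuous record of an irregular path. Castellana and Leadbetter (1986) obtained the rate $1/T$. Blanke and Bosq (2000) found a scale of intermediate rates under the joint density bound
$$f_{(X_0,X_u)}\le Mu^{-\gamma_0},\qquad u\downarrow0,\tag{1.1}$$
and Blanke (2003) adapted to $\gamma_0$. For Markov processes, heat kernel bounds play the role of (1.1). See Dalalyan and Reiß (2007), Strauch (2018), Amorino and Gloter (2021), Amorino and Nualart (2021), and the general framework of Dexheimer et al. (2020). Amorino et al. (2024) use related density bounds for additive fractional noise.

Blanke (2004) estimated local Hölder exponents of general non-Gaussian processes. She interpreted $\gamma_0$ as $\gamma_1+\dots+\gamma_d$ and proposed to choose the bandwidth from its estimate. This leaves open whether the exponents really control the risk. They describe the typical size of an increment, whereas (1.1) concerns the probability that it is very small. For example, a continuous uniformly elliptic Itô process has exponent $1/2$, yet its law at a fixed time may be singular (Fabes and Kenig, 1981). In dimension one, Tanaka's formula avoids this difficulty, but in higher dimension there is no local time.

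We show that, for elliptic semimartingales and integrated risk, no bound such as (1.1) is needed.

The framework is as follows. Fix $\gamma\in[1/2,1)^d$ and put
$$\alpha_i=1/\gamma_i,\qquad q(\xi)=\sum_{i=1}^d|\xi_i|^{\alpha_i}.$$
For each distinct value $\alpha$ among the $\alpha_i$, let $S_\alpha$ be the unit sphere of $\operatorname{span}\{e_i:\alpha_i=\alpha\}$. Let $X$ be càdlàg and adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions.

**Condition (E).** For every $\xi\in\mathbb R^d$,
$$N_t(\xi)=e^{\mathrm i\xi\cdot X_t}-e^{\mathrm i\xi\cdot X_0}+\int_0^t\psi_u(\xi)e^{\mathrm i\xi\cdot X_u}\,du$$
is a martingale. Here $\psi_t(\xi)=q_t(\xi)-\mathrm i\xi\cdot b_t+r_t(\xi)$, with
$$q_t(\xi)=\sum_\alpha\int_{S_\alpha}|\xi\cdot v|^\alpha\,\Sigma_t^\alpha(dv),\qquad \lambda q\le q_t\le\Lambda q,$$
$$|b_t|\le B,\qquad |r_t(\xi)|\le B(1+q(\xi))^{1/2}.$$
The constants $\lambda,\Lambda,B$ are positive. The finite positive measures $\Sigma^\alpha_t$ and the processes $b_t$, $r_t(\xi)$ are only assumed progressively measurable.

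Condition (E) covers $dX_t=b_t\,dt+\sigma_t\,dW_t$ whenever $b$, $\sigma$ and $\sigma^{-1}$ are bounded, as well as its analogues with stable noise. The ratio $\Lambda/\lambda$ is arbitrary. As in Blanke (2004), the $\gamma_i$ are Hölder exponents in the mean (Lemma 2.1). A component with $\gamma_i>1/2$ has jumps.

Under (E) and arithmetic strong mixing of order greater than one, we prove that the integrated variance of a kernel estimator with bandwidths $h=(h_1,\dots,h_d)$ is at most $CV(h)/T$, where
$$V(h)=V_\gamma(h)=\int_0^1\prod_{i=1}^d\min(h_i^{-1},u^{-\gamma_i})\,du.\tag{1.2}$$
This is the order suggested by independent Lévy components. The resulting rate is minimax when all smoothness indices exceed one.

The difficulty is that the volatility may steer the path towards places it has already visited. Krylov's (1980) estimates concern the expected occupation measure, while we need the square of the random one. The closest work we know is that of Menshikov and Popov (2014), who prove that elliptic lattice martingales in dimension at least two visit at least $n^{1/2+\delta}$ sites in $n$ steps.

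Our proof draws on several ideas from analysis. The planar step is a dual, nonlocal version of the $W^{2,2}$ estimate of Talenti (1966), and is related to Serre's (2018) compensated integrability. The three-dimensional step is modelled on interaction Morawetz inequalities (Colliander et al., 2004) and heat-flow monotonicity (Bennett et al., 2006).

Section 2 gives the results on sample paths and Section 3 the statistical theorems. Section 4 discusses sampled data and the role of $\gamma_0$. All proofs are in Section 5.

## 2 Preliminary results

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\gamma,\lambda,\Lambda,B$ and on the fixed quantities $p,\kappa,K,s,L$ introduced below. For $h\in(0,1]^d$, write $[h]=h_1\cdots h_d$ and $G(h)=[h]V(h)$. We study
$$J(h)=\int_0^1\!\!\int_0^1\mathbf 1\{|X^i_t-X^i_u|\le h_i\text{ for all }i\}\,dt\,du .$$
Neither stationarity nor mixing is assumed in this section.

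**Theorem 2.1** *Under (E), for all $h\in(0,1]^d$,*

*(a) $\|J(h)\|_{L^p(P)}\le C\,G(h)$ for each $p\in[1,\infty)$;*

*(b) $E\,J(h)\ge c\,G(h)$.*

**Remark:** Put $\tau_i=h_i^{\alpha_i}$ and number the coordinates so that $\tau_1\le\dots\le\tau_d$. Set $\tau_i=1$ for $i>d$. Splitting (1.2) at $\tau_2$ and $\tau_3$ gives
$$G(h)\asymp\begin{cases}h_1h_2\,(1+\ln(\tau_3/\tau_2))&\text{if }d\ge2\text{ and }\gamma_1=\gamma_2=1/2,\\ h_1\tau_2^{1-\gamma_1}&\text{otherwise.}\end{cases}\tag{2.1}$$

The next lemma describes the increments.

**Lemma 2.1** *Under (E) there are constants $\eta,\delta_0\in(0,1]$ with the following properties.*

*(a) Let $\rho$ be a bounded stopping time and $0<\delta\le1$. Given $\mathcal F_\rho$, with probability at least $1/2$,*
$$|X^i_{\rho+u}-X^i_\rho|\le\delta^{\gamma_i}/2\quad\text{for all }i\text{ and }0\le u\le\eta\delta.$$

*(b) For all $i$, $t$ and $0<\delta\le\delta_0$,*
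$$c\,\delta^{\gamma_i}\le E\big[\min(1,|X^i_{t+\delta}-X^i_t|)\mid\mathcal F_t\big]\le C\delta^{\gamma_i}.$$

**Example 2.1:** Let $dX_t=b_t\,dt+\sigma_t\,dW_t$, with $b,\sigma,\sigma^{-1}$ bounded and progressive. Then (E) holds with $\gamma_i=1/2$ and $q_t(\xi)=|\sigma_t^\top\xi|^2/2$. This allows leverage, regime switching and path-dependent volatility. Additional jumps of bounded intensity go into $r_t$.

**Example 2.2:** Let $dX_t=b_t\,dt+\sigma_t\,dL_t$, where the $L^j$ are independent standard symmetric $\alpha_j$-stable processes. Suppose that $b,\sigma,\sigma^{-1}$ are bounded and predictable, and that $\sigma^{ij}=0$ when $\gamma_i\ne\gamma_j$. Then (E) holds with $q_t(\xi)=\sum_j|\xi\cdot\sigma_te_j|^{\alpha_j}$. Removing the large jumps of $L$ only changes $r_t$.

Theorem 2.1 extends to all these processes the dimension formula of Pruitt and Taylor (1969) for Lévy processes with stable components.

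**Corollary 2.1** *If (E) holds, $d\ge2$ and $\gamma_1\le\dots\le\gamma_d$, then*
$$\dim_H X([0,1])=1+\frac{1-\gamma_1}{\gamma_2}\quad\text{a.s.}$$

## 3 Estimation of the density

We observe $X$ on $[0,T]$ and add the following assumption.

**Condition (M).** All the $X_t$ have the same density $f\in L^2(\mathbb R^d)$. The strong mixing coefficient of $X$ satisfies $\alpha_X(u)\le Bu^{-\kappa}$ for $u\ge1$, where $\kappa>1$.

### 3.1 Kernel estimators

Let $K$ be a bounded function with integral one, supported in $[-1/2,1/2]$. Define
$$f_{T,h}(x)=\frac1T\int_0^TK_h(x-X_t)\,dt,\qquad K_h(x)=[h]^{-1}\prod_iK(x_i/h_i).$$

**Theorem 3.1** *Under (E) and (M), for $T\ge1$ and $h\in(0,1]^d$,*
$$T\int\operatorname{Var}f_{T,h}(x)\,dx\le C\,V(h).$$
*If $K\ge0$ and $\|f\|_2^2\le L$, the left side is also at least $cV(h)-C$.*

Thus, for nonnegative kernels and $V(h)\to\infty$, the exponents fix the order of the variance for each individual process.

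### 3.2 Minimax rates

Given $s\in(0,\infty)^d$, let $\mathcal P$ be the class of processes satisfying (E) and (M) with fixed constants, and such that the Fourier transform $f^*$ of $f$ satisfies
$$\int\Big(1+\sum_i|\xi_i|^{2s_i}\Big)|f^*(\xi)|^2\,d\xi\le L.$$
Number the coordinates so that $\gamma_1s_1\le\dots\le\gamma_ds_d$. Put $\omega=0$ if $d=1$, and otherwise
$$\omega=\frac{\gamma_1+\gamma_2-1}{\gamma_2s_2}+\sum_{i\ge3}\frac1{s_i}.$$
Let $\ell_T=\ln T$ if $d\ge2$, $\gamma_1=\gamma_2=1/2$, and either $d=2$ or $\gamma_2s_2<\gamma_3s_3$. Let $\ell_T=1$ in all other cases. Finally set
$$\varepsilon_T^2=(\ell_T/T)^{2/(2+\omega)},\qquad h(\varepsilon)=(\varepsilon^{1/s_1},\dots,\varepsilon^{1/s_d}).$$
In the next two theorems, $K$ has vanishing moments of orders $1,\dots,\lceil\max_is_i\rceil$.

**Theorem 3.2**

*(a) For $T\ge3$, $\ \sup_{\mathcal P}E\|f_{T,h(\varepsilon_T)}-f\|_2^2\le C\varepsilon_T^2$.*

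*(b) Suppose that $\min_is_i>1$ and that $B,L$ exceed a constant depending only on $d,\gamma,s,\lambda,\kappa$. Then, for large $T$,*
$$\inf_{\tilde f}\sup_{\mathcal P}E\|\tilde f-f\|_2^2\ge c\,\varepsilon_T^2,$$
*where the infimum is over all estimators based on $(X_t,\,0\le t\le T)$.*

**Remarks:**

- In Example 2.1 with all $s_i=s$, the rates are $1/T$, $\ln T/T$ and $T^{-2s/(2s+d-2)}$ for $d=1$, $d=2$ and $d\ge3$ respectively.
- When all $\gamma_i=1/2$, the formula, including its logarithm, agrees with the pointwise rate found by Amorino and Gloter (2021) for Markov diffusions with regular coefficients.
- The ratio $\Lambda/\lambda$ affects only the constants.

### 3.3 Plug-in estimator

Suppose now that $\gamma$ is unknown. With $n=\lceil T\rceil$, let $\tilde\gamma_i$ be the projection onto $[1/2,1]$ of
$$-\frac1{\ln n}\ln\Big(\frac1n\sum_{k=0}^{n-1}\min\big(1,|X^i_{(k+1)/n}-X^i_{k/n}|\big)\Big).$$
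This is a truncated, discretized form of the "genuine estimator" of Blanke (2004). Let $\tilde\varepsilon$ be the smallest $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ such that $V_{\tilde\gamma}(h(\varepsilon))\le T\varepsilon^2$.

**Theorem 3.3** *For $T\ge3$, $\ \sup_{\mathcal P}E\|f_{T,h(\tilde\varepsilon)}-f\|_2^2\le C\varepsilon_T^2$.*

The estimator uses $s$, but none of $\gamma,\lambda,\Lambda,B,\kappa,L$. Logarithmic accuracy of $\tilde\gamma$ is enough, so no second order regularity parameter has to be estimated.

## 4 Discussion

### 4.1 Sampled data

The variance bound survives sufficiently frequent sampling.

**Proposition 4.1** *Assume (E) and (M). Let $h\in(0,1]^d$, $0<\delta\le\min_ih_i^{1/\gamma_i}$ and $T=n\delta\ge1$. Then the upper bound of Theorem 3.1 holds for $n^{-1}\sum_{k=0}^{n-1}K_h(x-X_{k\delta})$.*

The bias is unchanged, so the rate $\varepsilon_T^2$ is reached when $\delta\le\varepsilon_T^{1/(\gamma_1s_1)}$. We do not claim that this step is the largest possible.

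### 4.2 The role of the sum of the exponents

Let $\gamma_0=\sum_i\gamma_i>1$. Condition (1.1) leads to the variance factor $\int_0^1\min([h]^{-1},u^{-\gamma_0})\,du$, which replaces $\omega$ by $\omega_0=(1-1/\gamma_0)\sum_i1/s_i$. With the nonincreasing numbers $w_i=1/(\gamma_is_i)$,
$$\omega_0-\omega=\gamma_1w_1+(1-\gamma_1)w_2-\frac1{\gamma_0}\sum_i\gamma_iw_i\ge0.$$
Equality holds only if all the $w_i$ are equal. The sum therefore does not determine the rate. For $d=2$ and $s_1=s_2=s$, the pairs $(0.5,0.9)$ and $(0.7,0.7)$ have the same sum, but give $\omega=4/(9s)$ and $\omega=4/(7s)$.

Our results concern integrated risk only. They do not cover exponents below $1/2$, differentiable components, or mixtures of components with different exponents.

## 5 Proofs

Condition (E) is preserved by time shifts and by projection onto a subset of the coordinates. Since $\alpha_i>1$, it implies
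$$|\psi_t(\xi)|\le C(1+q(\xi)).\tag{5.1}$$

### 5.1 Proof of Lemma 2.1

Fix $i$ and put $D_u=X^i_{\rho+u}-X^i_\rho$. Let $\rho+\sigma$ be a stopping time with $0\le\sigma\le\delta$. For real $y$, optional stopping gives
$$E[1-e^{\mathrm iyD_\sigma}\mid\mathcal F_\rho]=E\Big[\int_0^\sigma\psi_{\rho+u}(ye_i)e^{\mathrm iyD_u}du\ \Big|\ \mathcal F_\rho\Big].\tag{5.2}$$
Let $r\le1$, and take for $\sigma$ the first time that $|D|$ exceeds $r$, capped at $\delta$. The average of $1-\cos yx$ over $y\in[0,2/r]$ is at least $\frac12\mathbf 1\{|x|\ge r\}$. Hence
$$P\Big(\sup_{u\le\delta}|D_u|>r\ \Big|\ \mathcal F_\rho\Big)\le C\delta r^{-\alpha_i}.$$
This proves (a). Integration over $r$ gives the upper bound in (b).

For the lower bound take $\sigma=\delta$ and $y=(\theta/\delta)^{\gamma_i}$, with $\theta>0$ fixed. For small $\delta$ we have $y\ge2$, $\operatorname{Re}\psi\ge\lambda\theta/(2\delta)$ and $|\psi|\le C\theta/\delta$. By (5.2), $E[|e^{\mathrm iyD_u}-1|^2\mid\mathcal F_\rho]\le C\theta$ for $u\le\delta$. A second use of (5.2) gives
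$$E[1-\cos yD_\delta\mid\mathcal F_\rho]\ge\lambda\theta/2-C\theta^{3/2}.$$
Choose $\theta$ small and use $1-\cos yx\le y\min(1,|x|)$. ∎

### 5.2 Proof of Theorem 2.1

#### 5.2.1 Fourier transforms of the occupation measure

Double integrals are over $(t,u)\in[0,1]^2$, and spatial kernels inside them are evaluated at $X_t-X_u$. For a bounded real scalar, vector or matrix weight $w$, put
$$\widehat w(\xi)=\int_0^1w_te^{\mathrm i\xi\cdot X_t}dt.$$
Matrices carry the Hilbert–Schmidt norm. If a probability measure $\pi$ has characteristic function $k\ge0$, then
$$\int|\widehat w|^2d\pi=\iint(w_t\cdot w_u)\,k\le\sup_t|w_t|^2\iint k.\tag{5.3}$$

Let $\pi_h$ have density $\prod_ih_i(1-h_i|\xi_i|)_+$. Its characteristic function is $k_h(z)=\prod_i\operatorname{sinc}^2(z_i/2h_i)$. Put $I(h)=\iint k_h\le1$.

Let $\mu$ be the occupation measure of $X$ on $[0,1]$, and divide $\mathbb R^d$ into cells $A$ with sides $h_i$. For every lattice vector $z$, Cauchy–Schwarz gives
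$$\sum_A\mu(A)\mu(A+z)\le\sum_A\mu(A)^2\le J(h).$$
Summing over $z$, and using that $k_h\ge c$ when all $|z_i|\le h_i$, we obtain
$$I(h)\asymp J(h),\qquad J(2h)\le CJ(h).\tag{5.4}$$

Now define
$$Z(\xi)=\int_0^1q_t(\xi)e^{\mathrm i\xi\cdot X_t}dt,\qquad Y(\xi)=Z(\xi)-\mathrm i\xi\cdot\widehat b(\xi).$$
By (E), $|Y-N_1|\le2+B(1+q)^{1/2}$. Cut $[0,1]$ into $\lceil1+q(\xi)\rceil$ equal intervals. By (5.1), the increments of $N(\xi)$ over these intervals are bounded by $C$. Burkholder's inequality yields
$$\big\||Y(\xi)|^2\big\|_p\le C(1+q(\xi)).\tag{5.5}$$

It remains to pass from $Z$, whose weight depends on $\xi$, to the occupation measure itself. We do this path by path.

#### 5.2.2 An inequality in the plane

**Lemma 5.1** *Let $d\le2$. There are a symmetric kernel $\lambda^2\le\beta_{tu}\le C$ and a weight $0\le m_t\le C$ such that, for every bounded complex function $\phi$ on $[0,1]$ and every $\zeta\ne0$,*
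$$Q(\phi):=\iint\beta_{tu}\phi_t\bar\phi_u\le\frac4{q(\zeta)}\Big|\int_0^1q_t(\zeta)\phi_t\,dt\Big|\,\Big|\int_0^1m_t\phi_t\,dt\Big|.$$

*Proof.* If $d=1$, then $q_t=c_tq$. Take $\beta_{tu}=c_tc_u$ and $m_t=c_t$.

If $d=2$ and $\alpha_1\ne\alpha_2$, then $q_t(\zeta)=c^1_t|\zeta_1|^{\alpha_1}+c^2_t|\zeta_2|^{\alpha_2}$. Take $\beta_{tu}=(c^1_tc^2_u+c^2_tc^1_u)/2$ and $m=c^1+c^2$. With $M_j=\int c^j\phi$ and $\theta=|\zeta_1|^{\alpha_1}/q(\zeta)$, the claim follows from
$$Q(\phi)=\operatorname{Re}M_1\bar M_2\le\operatorname{Re}\big[(\theta M_1+(1-\theta)M_2)(\bar M_1+\bar M_2)\big].$$

If $\alpha_1=\alpha_2=\alpha$, define for complex measures on the unit circle $S^1$
$$\mathcal B(\nu,\nu')=\int\!\!\int|\det(v,v')|^\alpha\,\nu(dv)\,\bar\nu'(dv').$$
Take $\beta_{tu}=\mathcal B(\Sigma_t,\Sigma_u)$ and $m_t=\Sigma_t(S^1)$. Since $1\le q\le2$ on $S^1$, ellipticity gives $\lambda\le m_t\le2\Lambda$ and $\lambda^2\le\beta_{tu}\le4\Lambda^2$.

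Viewing $v,v'$ as complex numbers, we have $|\det(v,v')|=|v^2-v'^2|/2$. The kernel $|x-y|^\alpha$ is conditionally negative definite for $\alpha\le2$ (Schoenberg, 1938). Hence $\mathcal B(\nu,\nu)\le0$ whenever $\nu$ has total mass zero.

Let $\nu=\int\phi_t\Sigma_t\,dt$, with total mass $M=\int m\phi$, and let $v_0$ be a unit vector orthogonal to $\zeta$. Applying the last inequality to $\nu-M\delta_{v_0}$ gives
$$Q(\phi)=\mathcal B(\nu,\nu)\le2|M|\,|\mathcal B(\nu,\delta_{v_0})|=2|M|\,|\zeta|^{-\alpha}\Big|\int q_t(\zeta)\phi_t\,dt\Big|.$$
Finally, $q(\zeta)\le2|\zeta|^\alpha$. ∎

When $d=2$ and $q_t(\zeta)=\zeta^\top a_t\zeta$, this construction gives
$$m_t=\operatorname{tr}a_t,\qquad\beta_{tu}=\operatorname{tr}a_t\operatorname{tr}a_u-\operatorname{tr}(a_ta_u),\qquad Q(\phi)=\Big|\int m\phi\Big|^2-\Big|\int a\phi\Big|^2.\tag{5.6}$$

#### 5.2.3 Three coordinates at their natural scales

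**Lemma 5.2** *Let $d=3$ and $\gamma_1=\gamma_2=1/2$. Then $\|J(\delta^{1/2},\delta^{1/2},\delta^{\gamma_3})\|_p\le C\delta$ for $0<\delta\le1$.*

*Proof when $\gamma_3=1/2$.* Here $q_t(\xi)=\xi^\top a_t\xi$, where $a_t$ is symmetric with eigenvalues in $[\lambda,\Lambda]$. Put
$$\epsilon=\lambda^2/(8\Lambda^2),\qquad\Phi(z)=(1+|z|^2/\delta)^{-\epsilon}.$$
As a Gamma mixture of Gaussians, $\Phi$ is the characteristic function of a probability measure $\pi$ with a density and finite second moments. We have
$$H(z):=\int\xi\xi^\top e^{\mathrm i\xi\cdot z}d\pi=-\nabla^2\Phi(z)=w(z)\big[\mathrm{Id}-2(1+\epsilon)\theta\,vv^\top\big],$$
where $w(z)=2\epsilon\delta^{-1}(1+|z|^2/\delta)^{-1-\epsilon}$, $v=z/|z|$ and $\theta=|z|^2/(\delta+|z|^2)$. Expanding and symmetrizing in $(t,u)$ gives
$$\int\Big(\operatorname{Re}\big(Z\,\overline{\operatorname{tr}\widehat a}\big)-|\widehat a\xi|^2\Big)d\pi=\iint\operatorname{tr}(HS),\tag{5.7}$$
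with $S=\frac12(a_t\operatorname{tr}a_u+a_u\operatorname{tr}a_t-a_ta_u-a_ua_t)$.

Let $a^\perp$ denote the compression of $a$ to the plane orthogonal to $v$. In an orthonormal basis starting with $v$, one finds
$$\operatorname{tr}S-2v^\top Sv=\operatorname{tr}a_t^\perp\operatorname{tr}a_u^\perp-\operatorname{tr}(a_t^\perp a_u^\perp)\ge2\lambda^2.$$
Also $\operatorname{tr}S\ge6\lambda^2$ and $|v^\top Sv|\le4\Lambda^2$. Therefore
$$\operatorname{tr}(HS)=w\big[(1-\theta)\operatorname{tr}S+\theta(\operatorname{tr}S-2v^\top Sv)-2\epsilon\theta\,v^\top Sv\big]\ge\lambda^2w.$$

Put $W=\iint w$. Since $\operatorname{tr}H\le3w$, we have $\int|\xi|^2|\operatorname{tr}\widehat a|^2d\pi\le27\Lambda^2W$. Drop the term $-|\widehat a\xi|^2$ in (5.7) and apply Cauchy–Schwarz. This gives
$$W\le C\int|Z(\xi)|^2|\xi|^{-2}d\pi.$$
The integrand is bounded in $L^p(P)$: use (5.5) for $|\xi|\ge1$, and $|Z|\le\Lambda|\xi|^2$ otherwise. Thus $\|W\|_p\le C$. The result follows because $w(z)\ge c/\delta$ when $|z|^2\le3\delta$.

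*Proof when $\gamma_3>1/2$.* Write $\xi=(\xi',\xi_3)$ and $q_t(\xi)=\xi'^\top a_t\xi'+c_t|\xi_3|^{\alpha_3}$, where $a_t$ is now $2\times2$. Let $\pi^\tau$ be the probability measure with density proportional to $e^{-\tau q}$. Its characteristic function is $k=g\chi$, with
$$g=e^{-|z'|^2/4\tau},\qquad\chi=\varphi(z_3/\tau^{\gamma_3})/\varphi(0).$$
Here $\varphi$ is the symmetric $\alpha_3$-stable density. It is positive and unimodal. Since $\alpha_3<2$, it has polynomial tails and $|\varphi'|\le C\varphi$.

Denote $\partial_\tau$ by a dot. Then $\dot g\ge0$, $\dot\chi\ge0$, and
$$-\Delta g=\frac g\tau-\dot g,\qquad-\nabla^2g\succeq\Big(\frac g{2\tau}-\dot g\Big)\mathrm{Id},\qquad\int|\xi_3|^{\alpha_3}e^{\mathrm i\xi\cdot z}d\pi^\tau=g\Big(\frac{\gamma_3\chi}\tau-\dot\chi\Big).\tag{5.8}$$

Every complex symmetric $2\times2$ matrix $A$ satisfies
$$\operatorname{Re}\big(\xi'^\top A\xi'\,\overline{\operatorname{tr}A}\big)=|A\xi'|^2+\tfrac12|\xi'|^2\big(|\operatorname{tr}A|^2-|A|^2\big),$$
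as one checks by rotating $\xi'$ onto the first axis. Put $n_t=\operatorname{tr}a_t+c_t$. Dropping two nonnegative terms, we get
$$\operatorname{Re}\big(Z\,\overline{\widehat n}\big)\ge\tfrac12|\xi'|^2\big(|\operatorname{tr}\widehat a|^2-|\widehat a|^2\big)+\operatorname{Re}\Big[\big(\xi'^\top\widehat a\xi'+|\xi_3|^{\alpha_3}\operatorname{tr}\widehat a\big)\overline{\widehat c}\Big].$$
Let $\beta$ be as in (5.6), and put $\beta'_{tu}=c_u\operatorname{tr}a_t$. Both are bounded above and below by positive constants. Set $F(\tau)=\iint(\beta/2+\beta')k$. Integrating the last inequality and using (5.8),
$$\int\operatorname{Re}\big(Z\,\overline{\widehat n}\big)d\pi^\tau\ge\iint\frac\beta2\Big(\frac k\tau-\dot k\Big)+\iint\beta'\Big(\frac{(\frac12+\gamma_3)k}\tau-\dot k\Big)\ge\frac{1+3\epsilon}\tau F-\dot F\tag{5.9}$$
for a constant $\epsilon>0$, because $\gamma_3>1/2$.

To bound the left side, write $Z=\tilde Y+\mathrm i\xi_3\widehat b_3$, and note that $\tilde Y$ also satisfies (5.5). Let $U(\tau)=\tau\int|\tilde Y|^2d\pi^\tau$. Since $\int q\,d\pi^\tau=(1+\gamma_3)/\tau$, we have $\|U(\tau)\|_p\le C$ for $\tau\le1$. By (5.3), the contribution of $\tilde Y$ is at most
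$$C(FU/\tau)^{1/2}\le\epsilon F/\tau+CU.$$
The drift contributes at most $C\iint|\partial_3k|\le C\tau^{-\gamma_3}F$. As $\gamma_3<1$, this is at most $\epsilon F/\tau$ for $\tau$ below a constant $\tau_0\le1$.

Hence (5.9) gives $\dot F\ge(1+\epsilon)F/\tau-CU$ on $(0,\tau_0]$. Since $F\le C$, integration yields
$$\delta^{-1-\epsilon}F(\delta)\le C+C\int_\delta^{\tau_0}\tau^{-1-\epsilon}U(\tau)\,d\tau .$$
So $\|F(\delta)\|_p\le C\delta$, which is also trivially true for $\delta\ge\tau_0$. Finally, $J(\delta^{1/2},\delta^{1/2},\delta^{\gamma_3})\le CF(\delta)$. ∎

#### 5.2.4 Proof of part (a)

Order the coordinates as in (2.1). Discarding coordinates increases $J$. By (2.1), it suffices to treat the two cases below. Write $I=I(h)$ and $Q(\xi)=Q(e^{\mathrm i\xi\cdot X})$. Then $\int Q\,d\pi_h=\iint\beta k_h\ge\lambda^2I$.

*Case $d\le2$.* Use $Q\le C$ for $|\xi|\le R$ and Lemma 5.1 for $|\xi|>R$. Cauchy–Schwarz and (5.3), applied to $m$ and then to $b$, give
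$$I\le CR^d[h]+C\int_{|\xi|>R}\frac{|Y|^2}{q^2}\,d\pi_h+CI\sup_{|\xi|>R}\frac{|\xi|^2}{q(\xi)^2}.$$
For a large constant $R$, the last term is at most $I/2$. By (5.5) and Minkowski's inequality,
$$\|I\|_p\le C[h]+C\int(1+q)^{-1}d\pi_h.$$
Note that $[h]\le G(h)$. For $d=1$, the integral is at most $Ch_1$. For $d=2$, integrating first over $\xi_1\in\mathbb R$ bounds it by
$$Ch_1h_2\int_0^{1/h_2}(1+y)^{-(1-\gamma_1)/\gamma_2}\,dy\le CG(h).$$

*Case $d=3$ and $\gamma_1=\gamma_2=1/2$.* Apply Lemma 5.1 to the first two coordinates, with $\zeta=\xi'$ and the full phase $\phi_t=e^{\mathrm i\xi\cdot X_t}$. For $R\ge1$, split the support of $\pi_h$ into $A_0=\{|\xi'|\le R\tau_3^{-1/2}\}$ and its complement $A_1$.

On $A_0$ we use $Q\le|\widehat m|^2$, from (5.6). On this set $\pi_h\le CR^3h_1h_2\tau_3^{-1}\pi_{h'}$, where $h'=(\tau_3^{1/2},\tau_3^{1/2},h_3)/(2R)$. Hence
$$\int_{A_0}Q\,d\pi_h\le CR^3h_1h_2\tau_3^{-1}I(h').$$

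On $A_1$ we have $|\xi_3|^{\alpha_3}\le1/\tau_3\le|\xi'|^2/R^2$ and $|\xi|\le2|\xi'|^2/R$. Moreover,
$$q_t(\xi)-q_t(\xi',0)=c_t|\xi_3|^{\alpha_3}+\xi_3\,v_t\cdot\xi',$$
where $c_t$ and $v_t$ are bounded, and $v_t=0$ unless $\alpha_3=2$. Therefore
$$|\xi'|^{-2}\Big|\int_0^1q_t(\xi',0)e^{\mathrm i\xi\cdot X_t}dt\Big|\le\frac{|Y|}{|\xi'|^2}+\frac CR\big(|\widehat b|+|\widehat c|+|\widehat v|\big).$$
Arguing as in the first case,
$$I\le CR^3h_1h_2\tau_3^{-1}I(h')+C\int_{A_1}|Y|^2|\xi'|^{-4}d\pi_h+CR^{-2}I.$$
Fix $R$ large enough to absorb the last term. By Lemma 5.2 and (5.4), the first term has $L^p$ norm at most $Ch_1h_2$. By (5.5), the second has norm at most
$$Ch_1h_2\int_{|\xi_2|\le1/h_2}\int_{\mathbb R}\frac{d\xi_1\,d\xi_2}{\tau_3^{-1}+|\xi'|^2}\le Ch_1h_2\big(1+\ln(\tau_3/\tau_2)\big).$$
With (5.4), this proves (a).

#### 5.2.5 Proof of part (b)

Consider an interval of length $\delta=\eta\tau_2$. By Lemma 2.1(a), with probability at least $1/2$ the path over this interval is covered by at most $2\tau_2^{\gamma_1}/h_1$ boxes with sides $h_i$. By Cauchy–Schwarz it then contributes at least $\delta^2h_1/(2\tau_2^{\gamma_1})$ to $J$. Summing over $\lfloor1/\delta\rfloor$ intervals gives $EJ(h)\ge ch_1\tau_2^{1-\gamma_1}$.

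It remains to obtain the logarithm when $\gamma_1=\gamma_2=1/2$. Put $\xi'=(\xi_1,\xi_2)$, and let $a_t$ be the matrix of $q_t(\xi',0)$. For $\xi$ in the support of $\pi_h$ with $|\xi'|\ge R\tau_3^{-1/2}$ and $R\ge1$,
$$|\psi_t(\xi)-\xi'^\top a_t\xi'|\le C|\xi'|\tau_3^{-1/2}.$$
The product rule applied to $|e^{\mathrm i\xi\cdot X}|^2=1$ gives $E|N_\delta(\xi)|^2=2E\int_0^\delta\operatorname{Re}\psi_t(\xi)\,dt$. For large $R$ this is at least $\lambda\delta|\xi'|^2$. Taking $\delta=\theta\tau_3$, we obtain
$$\Big\|\int_0^\delta\xi'^\top a_t\xi'\,e^{\mathrm i\xi\cdot X_t}dt\Big\|_{L^2(P)}\ge\delta^{1/2}|\xi'|(\sqrt\lambda-C\sqrt\theta)-2.$$
Choose $\theta$ small and then $R$ large. It follows that $E|\int_0^\delta a_te^{\mathrm i\xi\cdot X_t}dt|^2\ge c\delta|\xi'|^{-2}$.

Integrate against $\pi_h$ over $R\tau_3^{-1/2}\le|\xi'|\le1/(2h_2)$, and apply (5.3) on $[0,\delta]$. Summing over $\lfloor1/\delta\rfloor$ intervals gives $EI(h)\ge ch_1h_2(\ln(\tau_3/\tau_2)-C)$. Together with the first bound and (5.4), this proves (b). ∎

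### 5.3 Proof of Corollary 2.1

Put $D=1+(1-\gamma_1)/\gamma_2$. Theorem 2.1 gives $EJ(r,\dots,r)\le Cr^D\ln(e/r)$. So the occupation measure has a.s. finite energy of every order below $D$, and Frostman's criterion gives the lower bound.

For the upper bound, cut the path each time a coordinate has moved by more than $\delta^{\gamma_i}/2$, or time $\eta\delta$ has elapsed, since the last cut. By Lemma 2.1(a), the expected number of pieces in $[0,1]$ is at most $C/\delta$. Each half-open piece is covered by $C\delta^{\gamma_1-\gamma_2}$ cubes of side $\delta^{\gamma_2}$. The expected number of cubes is thus at most $C\delta^{-\gamma_2D}$. By Fatou's lemma, the $D$-dimensional Hausdorff measure is a.s. finite. ∎

### 5.4 Proof of Theorem 3.1

Consider the $L^2(\mathbb R^d)$-valued variables $U_j=\int_{[j,j+1]\cap[0,T]}K_h(\cdot-X_t)\,dt$. Let $J_j$ denote $J$ computed on $[j,j+1]$. Then $\|U_j\|_2^2\le CJ_j(h)/[h]$, so Theorem 2.1(a) gives
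$$\big(E\|U_j\|_2^{2p}\big)^{1/p}\le CV(h).\tag{5.10}$$
Hilbert-valued variables $U,U'$ whose $\sigma$-fields have strong mixing coefficient $\alpha$ satisfy (Dehling and Philipp, 1982, Lemma 2.2)
$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le15\,\alpha^{1-1/p}\big(E\|U\|^{2p}\,E\|U'\|^{2p}\big)^{1/(2p)}.$$
Choose $p$ with $\kappa'=\kappa(1-1/p)>1$. Then $\Gamma_{jk}=E\langle U_j,U_k\rangle-\langle EU_j,EU_k\rangle$ satisfies $|\Gamma_{jk}|\le CV(h)(1+|j-k|)^{-\kappa'}$. The integrated variance equals $T^{-2}\sum_{j,k}\Gamma_{jk}$, which proves the upper bound.

If $K\ge0$, then also $\Gamma_{jk}\ge-\|f\|_2^2$. Hence $\sum_{k\ne j}\Gamma_{jk}\ge-CV(h)^{1/\kappa'}$. The autocorrelation of $K$ is continuous and positive at zero. So (5.4) and Theorem 2.1(b) give $\Gamma_{jj}\ge cV(h)-L$ for each full block. Since $\kappa'>1$, the lower bound follows. ∎

### 5.5 Proof of Theorem 3.2

#### 5.5.1 Proof of part (a)

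The vanishing moments give $|1-K_h^*(\xi)|\le C\sum_i|h_i\xi_i|^{s_i}$. By Plancherel's theorem and Theorem 3.1,
$$E\|f_{T,h(\varepsilon)}-f\|_2^2\le C\varepsilon^2+CV(h(\varepsilon))/T.\tag{5.11}$$
For $h=h(\varepsilon)$ we have $\tau_i=\varepsilon^{1/(\gamma_is_i)}$. By (2.1), $V(h(\varepsilon))\asymp\varepsilon^{-\omega}$, with an extra factor $\ln(e/\varepsilon)$ exactly when $\ell_T=\ln T$. Therefore
$$V(h(\varepsilon_T))\asymp T\varepsilon_T^2,\tag{5.12}$$
which proves (a).

#### 5.5.2 Proof of part (b)

We use Assouad's method in a reversible submodel. The constants in this part do not depend on $B$, $L$ or $\Lambda$.

*The processes.* Let $f_0(x)=\prod_i(\pi\cosh x_i)^{-1}$. Consider $C^2$ densities $f$ with $f_0/2\le f\le2f_0$ and $|\partial_i\ln f|\le2$. For $\alpha_i<2$, let $\nu_i(dy)=c_i|y|^{-1-\alpha_i}dy$, normalized by $\int(1-\cos y)\,\nu_i(dy)=\lambda$. Put $R_i^f(x,y)=\sqrt{f(x+ye_i)/f(x)}$ and
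$$\mathcal L_fg(x)=\lambda\sum_{\alpha_i=2}(\partial_i^2g+\partial_i\ln f\,\partial_ig)(x)+\sum_{\alpha_i<2}\mathrm{p.v.}\!\int_{-1}^1\big(g(x+ye_i)-g(x)\big)R^f_i(x,y)\,\nu_i(dy).$$
This generates the Girsanov transform by $\sqrt f$ of a symmetric Lévy process. By Chen et al. (2004), the transformed process is conservative and reversible for $f\,dx$, with Dirichlet form
$$\mathcal E_f(g)=\lambda\sum_{\alpha_i=2}\int(\partial_ig)^2f\,dx+\frac12\sum_{\alpha_i<2}\int\!\!\int_{-1}^1\big(g(x+ye_i)-g(x)\big)^2R_i^f\,\nu_i(dy)\,f(x)\,dx.$$
Let $P_f$ be its stationary law on $[0,T]$.

We have $|R^f_i-1|\le C|y|$ and $|1-e^{\mathrm i\xi_iy}|\le2|\xi_iy|^{\alpha_i/2}$. Also, $|y|^{-\alpha_i/2}$ is integrable near zero when $\alpha_i<2$. Hence (E) holds with $q_t=\lambda q$ for large $B$.

The log-concave density $(\pi\cosh x)^{-1}$ satisfies a Poincaré inequality. This remains true with $g'(x)^2$ replaced by $\int_{-1}^1(g(x+y)-g(x))^2dy$. Indeed, up to a constant this integral dominates $(g-\bar g)^2(x)+\bar g'(x)^2$, where $\bar g$ is a mollification of $g$ at scale one. Tensorization and $f\asymp f_0$ give $\operatorname{Var}_fg\le C\mathcal E_f(g)$. The process is thus geometrically mixing, uniformly in $f$, and (M) holds for large $B$.

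Let $f,f'$ be two such densities and $w=\ln(f/f')$. We compute the Kullback–Leibler divergence by Girsanov's theorem (Jacod and Shiryaev, 2003, Chapter III). The initial laws contribute at most $C\|w\|_2^2$. A Brownian coordinate contributes $\frac{\lambda T}4\int(\partial_iw)^2f$. A jump coordinate contributes
$$T\int\!\!\int_{-1}^1\Big(R_i^f\ln\frac{R_i^f}{R_i^{f'}}-R_i^f+R_i^{f'}\Big)\nu_i(dy)f(x)\,dx\le CT\int\|w(\cdot+ye_i)-w\|_2^2\,\nu_i(dy).$$
The last norm is at most $\min(2\|w\|_2,|y|\,\|\partial_iw\|_2)$. Thus
$$\mathrm{KL}(P_f,P_{f'})\le C\|w\|_2^2+CT\sum_i\|w\|_2^{2-\alpha_i}\|\partial_iw\|_2^{\alpha_i}.\tag{5.13}$$

*The densities.* Let $h=h(\varepsilon_T)$. Take a compactly supported Daubechies wavelet $\Psi$ of class $C^N$, with $N>\max_is_i$ an integer. Put $\Psi_{jk}(x)=\prod_i2^{j_i/2}\Psi(2^{j_i}x_i-k_i)$, for integer indices with $1\le2^{j_i}\le1/h_i$ and $0\le k_i<2^{j_i}$. These functions are orthonormal, have integral zero, and are supported in a fixed compact set. For signs $\theta_{jk}=\pm1$, define
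$$f_\theta=f_0+g_\theta,\qquad g_\theta=\sum_{j,k}\theta_{jk}A_j\Psi_{jk},\qquad A_j^{-2}=T\,q(2^{j_1},\dots,2^{j_d}).$$
We have $1/x\asymp\int_0^1e^{-ux}du$ for $x\ge1$. Also, for $0<u\le1$,
$$\sum_{1\le2^l\le1/h_i}2^l\exp(-u2^{l\alpha_i})\asymp\min(h_i^{-1},u^{-\gamma_i}).$$
Writing $|j|=\sum_ij_i$ and using (5.12), we get
$$\|g_\theta\|_2^2=\sum_j2^{|j|}A_j^2\asymp V(h)/T\asymp\varepsilon_T^2.\tag{5.14}$$

Bernstein's inequality for multiresolution spaces (Meyer, 1992) gives $\|\partial_i^Ng_\theta\|_2\le Ch_i^{-N}\|g_\theta\|_2$. By interpolation, $\int|\xi_i|^{2s_i}|g_\theta^*|^2\le Ch_i^{-2s_i}\varepsilon_T^2=C$.

There are $O((\ln T)^d)$ levels $j$, and the supports within each level have bounded overlap. Cauchy–Schwarz and (5.14) therefore give
$$\|g_\theta\|_\infty+h_i\|\partial_ig_\theta\|_\infty\le C\varepsilon_T(\ln T)^{d/2}.$$
Since $s_i>1$, both $g_\theta$ and its gradient tend uniformly to zero. For large $T$, each $f_\theta$ is thus a density of the kind considered above, and its process belongs to $\mathcal P$.

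*Conclusion.* Suppose that $\theta,\theta'$ differ only at $(j,k)$. Then $w=\ln(f_\theta/f_{\theta'})$ satisfies $\|w\|_2\le CA_j$ and $\|\partial_iw\|_2\le C2^{j_i}A_j$. By (5.13), the divergence is at most a constant $C$. Under the uniform prior, any procedure therefore misjudges each sign with probability at least $e^{-C}/4$ (Tsybakov, 2009, Chapter 2). By Bessel's inequality and (5.14), the Bayes risk is at least $c\sum_j2^{|j|}A_j^2\ge c\varepsilon_T^2$. ∎

### 5.6 Proof of Theorem 3.3

Since $V\ge1$ and $V(1,\dots,1)=1$, we have $T^{-1/2}\le\tilde\varepsilon\le1$. The loss is thus always at most $CT^C$, and we may assume that $T$ is large.

Let $\Xi_i$ be the sum of the $n$ truncated increments in the definition of $\tilde\gamma_i$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Successive conditioning and Lemma 2.1(b) give
$$Ee^{\Xi_i}\le\exp(Cn^{1-\gamma_i}),\qquad Ee^{-\Xi_i}\le\exp(-cn^{1-\gamma_i}).$$
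Outside an event of probability at most $C\exp(-cT^c)$, we therefore have $\Xi_i\asymp n^{1-\gamma_i}$ for all $i$. Then $|\tilde\gamma_i-\gamma_i|\le C/\ln T$. The exceptional event contributes $o(\varepsilon_T^2)$ to the risk.

As a function of $\gamma_i\in[1/2,1]$, the quantity $\ln\min(h_i^{-1},u^{-\gamma_i})$ has Lipschitz constant at most $2\ln(1/h_i)$. On the good event it follows that $V_{\tilde\gamma}(h(\varepsilon))\asymp V_\gamma(h(\varepsilon))$, uniformly for $T^{-1/2}/2\le\varepsilon\le1$. By the definition of $\tilde\varepsilon$,
$$V_\gamma(h(\tilde\varepsilon))\le CT\tilde\varepsilon^2,\qquad V_\gamma(h(\tilde\varepsilon/2))\ge cT\tilde\varepsilon^2.$$
The function $\varepsilon\mapsto V_\gamma(h(\varepsilon))$ is nonincreasing, so (5.12) forces $\tilde\varepsilon\asymp\varepsilon_T$. Thus $\tilde\varepsilon$ lies in a deterministic set of boundedly many dyadic values, all of order $\varepsilon_T$. Summing (5.11) over this set finishes the proof. ∎

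### 5.7 Proof of Proposition 4.1

It suffices to prove (5.10) for $U_j=\delta\sum_kK_h(\cdot-X_{k\delta})$, where the sum is over $k<n$ with $k\delta\in[j,j+1)$. Put
$$R_k(x)=\int_{k\delta}^{(k+1)\delta}\mathbf 1\{|X^i_t-x_i|\le h_i\text{ for all }i\}\,dt.$$
Lemma 2.1(a) gives $[h]\,|U_j|\le C\sum_kE[R_k\mid\mathcal F_{k\delta}]$ pointwise. Next,
$$\Big\|\sum_kR_k\Big\|_2^2\le C[h]\big(J_j(2h)+J_{j+1}(2h)\big).$$
The terms $R_k-E[R_k\mid\mathcal F_{k\delta}]$ are at most $2/\delta$ martingale differences in $L^2(\mathbb R^d)$, each of norm at most $C\delta[h]^{1/2}$. Burkholder's inequality in Hilbert space, Theorem 2.1(a) and (5.4) give
$$\big(E\|U_j\|_2^{2p}\big)^{1/p}\le C(G(h)+\delta)/[h].$$
Since $\delta\le\min_i\tau_i\le G(h)$, this is (5.10). ∎
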